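# Fairness-Aware Surrogate Losses Beyond Well-Posedness: Calibration, Collapse and Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness-aware logistic regression and support vector machines are known to be consistent while the trade-off parameter $\lambda$ stays below a threshold $\lambda_{\max}$. Above it the surrogate risk is unbounded below, and in standard models $\lambda_{\max}=0$. This paper determines what the ridge-regularized kernel versions of these methods learn for every $\lambda$. We prove a calibration inequality for a kernel projection of the fairness-aware discriminant. It gives an exact formula for the limiting excess risk. With a Gaussian kernel, an arbitrarily small violation of well-posedness makes the classifier behave like probability matching on the whole feature space. When $\lambda_{\max}=0$, the error of logistic regression therefore jumps from the Bayes error to the nearest-neighbor error. Among regular radial kernels, this collapse occurs for all distributions with a density exactly when the logarithmic integral of the spectral density diverges. Sobolev kernels have no jump. Finally, a shrinking bandwidth removes the need for well-posedness. With a polynomially small ridge parameter, Gaussian kernel logistic regression is consistent for every $\lambda$ if the bandwidth is $o((\log n)^{-3/2})$. It collapses for every $\lambda>\lambda_{\max}$ if the bandwidth tends to zero more slowly than $(\log n)^{-1/2}$.

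## 1 Introduction

A common way to train a fair classifier is to add a linear measure of disparity to the logistic or hinge loss (Donini et al., 2018; Zafar et al., 2019). The resulting convex objective stands in for a fairness-regularized 0–1 risk, whose minimizer is the sign of an explicit discriminant (Menon and Williamson, 2018).

Song et al. (2026) justify this substitution. Following Bartlett et al. (2006) and Scott (2012), they characterize *fairness-aware Fisher consistency* (FAFC) through derivatives at the origin and prove a calibration inequality. Their results require the conditional surrogate risk to be bounded below, which confines $\lambda$ to an interval $[0,\lambda_{\max}]$. They identify this as a key limitation of the theory.

The restriction is severe. The threshold depends on the extreme values of unknown posteriors. It vanishes in the Gaussian model of their first simulation unless the features are confined to a box. Yet an algorithm with a ridge penalty returns a classifier for every $\lambda$, whether or not the threshold has been crossed.

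Earlier work bears on this regime from two directions. The first documents failures of particular surrogates. Relaxed fairness constraints can hold for unfair classifiers (Lohaus et al., 2020; Yao et al., 2024), and they can degenerate for flexible models (Bendekgey and Sudderth, 2021). Kiryo et al. (2017) show that an empirical risk can diverge although its population version is nonnegative.

The second direction studies unbounded objectives. Van Rooyen et al. (2015) treat the linear loss, whose ridge minimizer is explicit. Pazy (1971) and Hirai and Sakabe (2024) identify the direction in which iterations escape to infinity. To our knowledge, neither line determines the classification risk when a logistic or hinge population risk is unbounded below. Two questions remain.

**Q1 (Calibration without well-posedness).** Which classifier does the regularized method learn when $\lambda>\lambda_{\max}$?

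**Q2 (Necessity of well-posedness).** Does a small violation cause only a small error, and can the same loss be made consistent for all $\lambda$?

To answer Q1, we show that the method solves a different, well-posed problem, obtained by a projection that depends on the kernel. To answer Q2, we study how far that projection spreads a local violation. The contributions are as follows.

- **An exact limit for every $\lambda$.** Theorem 4 gives a calibration inequality and a necessary and sufficient condition for consistency, for every bounded kernel whose function space is dense in $L^1$.
- **Collapse at the threshold.** For analytic kernels, the excess risk jumps at $\lambda_{\max}$ to that of probability matching (Theorem 5). Theorem 6 characterizes the radial kernels for which this always happens. Sobolev kernels avoid the jump, but only the one-dimensional Laplace kernel stays consistent just past a nondegenerate threshold (Theorem 7).
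- **Recovery for all $\lambda$.** Theorem 9 proves consistency without well-posedness for a shrinking Gaussian bandwidth. It places the critical bandwidth between two powers of $\log n$.

Behavior resembling probability matching has been observed for classifiers that interpolate noisy data (Nakkiran and Bansal, 2020; Mallinar et al., 2022). The collapse found here has a different cause, since it occurs even with infinite data.

## 2 Preliminaries

### 2.1 Fairness-Aware Classification

Let $(X,A,Y)$ consist of features, a sensitive attribute and a label, with $A,Y\in\{-1,1\}$. Including $A$ in $X$ gives the attribute-aware setting. Fix costs $\alpha,\bar\alpha\in(0,1)$. For demographic parity (DP) and equal opportunity (EO), respectively, put
$$Z=\mathbf 1\{A=1\}-\bar\alpha,\qquad Z=\frac{\mathbf 1\{Y=1\}}{\mathbb P(Y=1)}\bigl(\mathbf 1\{A=1\}-\bar\alpha\bigr).$$
Write $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $g(x)=\mathbb E[Z\mid X=x]$. We use only that $Z$ is bounded and that $g(X)$ is not almost surely zero. The argument $X$ is omitted inside expectations.

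The *fairness-aware discriminant* and the excess fairness-aware risk of a score $f$ are (Song et al., 2026)
$$D_\lambda=\eta-\alpha-\lambda g,\qquad \mathcal E_\lambda(f)=\mathbb E\bigl[(D_\lambda)_+-D_\lambda\mathbf 1\{f>0\}\bigr].$$

### 2.2 Surrogate Losses and the Well-Posedness Threshold

The composite loss is $L_Y(t)+\lambda Zt$. We assume that $L_1,L_{-1}$ are convex and differentiable at $0$, and that for constants $c_1,c_{-1},b$,
$$L_1'(0)=-(1-\alpha),\qquad L_{-1}'(0)=\alpha,\qquad |L_y(t)-c_y(-yt)_+|\le b.$$
The first two conditions are the FAFC conditions for a linear fairness surrogate. The third says that the loss has linear tails. If $c_1=1-\alpha$ or $c_{-1}=\alpha$, as for the cost-sensitive hinge loss, we also assume $0<\eta<1$ almost surely.

Define the conditional risk $C_\lambda(x,t)=\eta L_1(t)+(1-\eta)L_{-1}(t)+\lambda gt$, and put
$$v=c_1\eta+c_{-1}(1-\eta),\qquad S_\lambda=\frac{c_1\eta-\lambda g}{v}.$$
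Then
$$|C_\lambda(x,t)-v\,(t_+-S_\lambda t)|\le b,\qquad \partial_tC_\lambda(x,0)=-D_\lambda. \tag{1}$$
Convexity gives $c_1\ge1-\alpha$ and $c_{-1}\ge\alpha$. Hence, almost surely,
$$\begin{aligned}D_\lambda-vS_\lambda&=-\alpha(1-\eta)-(c_1-1+\alpha)\eta<0,\\ D_\lambda+v(1-S_\lambda)&=(1-\alpha)\eta+(c_{-1}-\alpha)(1-\eta)>0.\end{aligned}\tag{2}$$

By (1), $C_\lambda(x,\cdot)$ is bounded below exactly when $0\le S_\lambda(x)\le1$. This holds almost surely if and only if $\lambda\in[0,\lambda_{\max}]$, for some finite $\lambda_{\max}\ge0$. We write $S_*=S_{\lambda_{\max}}$.

By *the logistic loss* we mean $L_y(t)=\log(1+e^{-yt})$ with $\alpha=\frac12$. In that case
$$v=1,\qquad S_\lambda=\eta-\lambda g,\qquad D_\lambda=S_\lambda-\tfrac12,\qquad C_\lambda(x,t)=\log(1+e^t)-S_\lambda t.$$

### 2.3 The Regularized Estimator

Let $k$ be a measurable kernel, scaled so that $k(x,x)\le1$. Assume that its reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$ is separable and dense in $L^1(P_X)$. For bounded $m$, put $Km=\mathbb E[m(X)k(X,\cdot)]$. Then $\langle Km,f\rangle=\mathbb E[mf]$ and $\|Km\|\le\mathbb E|m|$. By density, $Km=0$ implies $m=0$ almost surely.

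For $\rho>0$, let
$$F_{\lambda,\rho}(f)=\mathbb E\,C_\lambda(X,f(X))+\tfrac\rho2\|f\|^2,$$
and let $\hat f_{n,\rho}$ minimize its empirical version on $n$ independent observations. This is Algorithm 1 of Song et al. (2026) with a kernel model and a ridge penalty.

**Definition 1 (Limiting excess risk).** A sequence $(\rho_n,f_n)$ is *admissible* if $\rho_n\to0$ and $F_{\lambda,\rho_n}(f_n)-\min F_{\lambda,\rho_n}\to0$. Let $\mathcal E^\infty(\lambda)$ be the supremum of $\limsup_n\mathcal E_\lambda(f_n)$ over admissible sequences. The method is *consistent at $\lambda$* if $\mathcal E^\infty(\lambda)=0$.

The composite loss is convex and $G$-Lipschitz, with $G=\max_yc_y+\lambda\|Z\|_\infty$. The stability bound for such losses (Shalev-Shwartz and Ben-David, 2014, Corollary 13.6) gives
$$\mathbb E\bigl[F_{\lambda,\rho}(\hat f_{n,\rho})-\min F_{\lambda,\rho}\bigr]\le \frac{4G^2}{n\rho}. \tag{3}$$
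So every limit proved for admissible sequences holds in probability for $\hat f_{n,\rho_n}$, provided $\rho_n\to0$ and $n\rho_n\to\infty$.

## 3 Fisher Consistency and Calibration Without Well-Posedness

### 3.1 The Projected Discriminant

Let $\mathcal Q$ be the set of measurable functions with values in $[0,1]$, modulo null sets. We write $Q_n\rightharpoonup Q$ if $\mathbb E[\varphi Q_n]\to\mathbb E[\varphi Q]$ for all integrable $\varphi$. On $\mathcal Q$ this is weak convergence in $L^2(P_X)$, so $\mathcal Q$ is sequentially compact.

**Definition 2 (Projected discriminant).** Let
$$Q_\lambda=\arg\min_{Q\in\mathcal Q}\|K[v(S_\lambda-Q)]\|,\qquad u_\lambda=K[v(S_\lambda-Q_\lambda)].$$
The *projected discriminant* is $\tilde D_\lambda=D_\lambda-v(S_\lambda-Q_\lambda)$.

For the logistic loss, $Q_\lambda$ is the valid posterior closest to $S_\lambda$ in maximum mean discrepancy, and $\tilde D_\lambda=Q_\lambda-\frac12$.

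**Lemma 3.** The minimizer $Q_\lambda$ exists and is unique. Moreover:

1. A function $Q\in\mathcal Q$ equals $Q_\lambda$ if and only if, with $u=K[v(S_\lambda-Q)]$, we have $Q=1$ on $\{u>0\}$ and $Q=0$ on $\{u<0\}$ almost surely. In particular, $u_\lambda\tilde D_\lambda>0$ almost surely on $\{u_\lambda\ne0\}$.
2. If $\lambda\le\lambda_{\max}$, then $u_\lambda=0$ and $\tilde D_\lambda=D_\lambda$. Otherwise $\mathbb P(u_\lambda\neq0)>0$.
3. The map $\lambda\mapsto u_\lambda$ is Lipschitz, and $Q_\lambda\rightharpoonup S_*$ as $\lambda\downarrow\lambda_{\max}$.

### 3.2 Calibration Inequality

Put
$$\omega(t)=\max_{y,\,|s|\le t}\{L_y(s)-L_y(0)-L_y'(0)s\},\qquad \psi(\epsilon)=\sup_{t\ge0}\{\epsilon t-\omega(t)\}.$$
The function $\psi$ is convex and nondecreasing, and $\psi(0)=0$. It is positive for $\epsilon>0$ because $\omega(t)=o(t)$. For the logistic loss $\psi(\epsilon)\ge2\epsilon^2$, and for the hinge loss $\psi(\epsilon)\ge\epsilon$. These match the bounds of Song et al. (2026).

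**Theorem 4.** Let $\lambda\ge0$ be arbitrary.

1. There is a function $a_\lambda(\rho)\in[0,2b]$, tending to $0$ as $\rho\to0$, such that for all $\rho>0$ and $f\in\mathcal H$,
$$\psi\Bigl(\mathbb E\bigl[|\tilde D_\lambda|\mathbf 1\{f\tilde D_\lambda\le0\}\bigr]\Bigr)+\frac{\|\rho f-u_\lambda\|^2}{2\rho}\le F_{\lambda,\rho}(f)-\min F_{\lambda,\rho}+a_\lambda(\rho). \tag{4}$$
2. The limiting excess risk is
$$\mathcal E^\infty(\lambda)=\mathbb E\bigl[|D_\lambda|\mathbf 1\{D_\lambda\tilde D_\lambda\le0\}\bigr]. \tag{5}$$
Hence the method is consistent if and only if $D_\lambda\tilde D_\lambda>0$ almost surely on $\{D_\lambda\ne0\}$.

For $\lambda\le\lambda_{\max}$, this recovers consistency. For larger $\lambda$, the answer also depends on the kernel and on the slopes of the loss at infinity.

## 4 The Transition at the Threshold

### 4.1 Collapse to Probability Matching

Let $\bar S_\lambda$ be $S_\lambda$ clipped to $[0,1]$. *Probability matching* is the randomized rule that predicts $1$ with probability $\bar S_\lambda(x)$. Its excess risk is
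$$\mathcal E^{\rm pm}(\lambda)=\mathbb E\bigl[(D_\lambda)_+-D_\lambda\bar S_\lambda\bigr].$$
This is positive whenever $\mathbb P(0<S_\lambda<1,\ D_\lambda\neq0)>0$. Consider the following condition.

**(U)** Every nonzero $f\in\mathcal H$ satisfies $f(X)\ne0$ almost surely.

It holds when $X$ has a density on $\mathbb R^d$ and $\mathcal H$ consists of real-analytic functions, as for the Gaussian kernel.

**Theorem 5.** Assume (U), and let $\lambda>\lambda_{\max}$.

1. We have $Q_\lambda=\mathbf 1\{u_\lambda>0\}$ almost surely. For any data-dependent $\rho_n\to0$ in probability, $\mathcal E_\lambda(\hat f_{n,\rho_n})\to\mathcal E^\infty(\lambda)$ in probability.
2. Let $m_\lambda=\mathbb E[v|S_\lambda-\bar S_\lambda|]$ be the total violation of well-posedness. Then
$$|\mathcal E^\infty(\lambda)-\mathcal E^{\rm pm}(\lambda)|\le\inf_{\varphi\in\mathcal H}\bigl\{\mathbb E|D_\lambda-v\varphi|+m_\lambda\|\varphi\|\bigr\}.$$
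3. As $\lambda\downarrow\lambda_{\max}$,
$$\mathbf 1\{u_\lambda>0\}\rightharpoonup S_*,\qquad \mathcal E^\infty(\lambda)\to\mathcal E^{\rm pm}(\lambda_{\max}), \tag{6}$$
whereas $\mathcal E^\infty(\lambda_{\max})=0$.

The limiting classifier is deterministic, but it oscillates. On every fixed set of positive probability, its acceptance rate approaches the average of $S_*$ over that set. This includes sets far from the region where well-posedness fails. Part 2 shows that the same happens at large $\lambda$ when that region has small enough probability.

### 4.2 Dependence on the Kernel

Call a kernel on $\mathbb R^d$ *regular radial* if $k(x,x')=\int e^{i\xi\cdot(x-x')}w(|\xi|)\,d\xi$, where:

- $w$ is positive and nonincreasing;
- $\xi\mapsto w(|\xi|)$ has bounded continuous derivatives up to order $d$;
- $\int w(|\xi|)^\theta\, d\xi<\infty$ for some $\theta\in(0,1)$.

**Theorem 6.** Let $k$ be regular radial, and put $I=\int_1^\infty r^{-2}\log w(r)\,dr$.

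1. If $I=-\infty$, then (U), and hence (6), holds whenever $X$ has a density.
2. If $I>-\infty$, then there is a distribution with a density for which the logistic loss under DP, with $\bar\alpha=\mathbb P(A=1)$, satisfies
$$\lambda_{\max}=0,\qquad \mathcal E^{\rm pm}(0)>0,\qquad \mathcal E^\infty(\lambda)=0\quad\text{for }0\le\lambda<\tfrac12.$$

For example, $w(r)\propto\exp(-(1+r^2)^{\beta/2})$ gives collapse for all distributions with a density exactly when $\beta\ge1$.

We next consider the Sobolev, or Matérn, kernel of order $s>d/2$ on $\mathbb R^d$ or on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Up to scaling, it is the Green function of $(1-\Delta)^s$.

**Theorem 7.** Use this kernel and the logistic loss. Suppose that $X$ has a density $p$, and that $p,\eta,g$ are continuous.

1. We have $\mathcal E^\infty(\lambda)\to0$ as $\lambda\downarrow\lambda_{\max}$.
2. On $\mathbb T^d$, suppose also that $p>0$, that $p,\eta,g\in C^4$, and that $S_*-\frac12$ takes both signs. Suppose that $S_*$ takes a value in $\{0,1\}$ at exactly one point, where its Hessian is nonzero. Then there is $\delta>0$ such that, for every $\lambda\in(\lambda_{\max},\lambda_{\max}+\delta)$, the method is consistent at $\lambda$ if and only if $s=d=1$.

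### 4.3 Tuning Does Not Restore Consistency

One might hope to compensate for the projection by training at another value of $\lambda$, or by keeping $\rho$ away from zero. The next result limits what any such choice can achieve, even with knowledge of the distribution.

**Proposition 8.** Let $(\lambda_n,\rho_n)$ be bounded, and let $F_{\lambda_n,\rho_n}(f_n)-\min F_{\lambda_n,\rho_n}\to0$. Suppose that $\operatorname{sign}f_n\to h$ in $P_X$-probability, where $\operatorname{sign}0=-1$. Then at least one of the following holds:

1. $h$ is Bayes-optimal for some $\lambda\le\lambda_{\max}$;
2. $hf\ge0$ almost surely, for some $f\in\mathcal H$ with $\mathbb P(f\ne0)>0$.

For the Gaussian kernel and a positive density on $\mathbb R^d$, the second alternative excludes even the rule that accepts when $x_1>0$ and $x_2>0$. Indeed, a nonzero analytic function has the form $x_1^jf_1$, with $f_1$ not identically zero on $\{x_1=0\}$. It therefore changes sign across almost all of that hyperplane or across almost none of it.

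## 5 Recovery by a Shrinking Bandwidth

We now let the kernel vary with $n$. Put $k_\sigma(x,x')=\exp(-|x-x'|^2/2\sigma^2)$.

**Theorem 9.** Use the logistic loss, and let $X$ have a density $p\in L^2(\mathbb R^d)$. Let $\sigma_n\to0$ and $\rho_n=o(\sigma_n^d)$. Let $(\rho_n,f_n)$ be admissible, with the kernel $k_{\sigma_n}$ used at step $n$.

1. If $\sigma_n^2\log(1/\rho_n)\to\infty$ and $\lambda>\lambda_{\max}$, then $\mathcal E_\lambda(f_n)\to\mathcal E^{\rm pm}(\lambda)$.
2. If $\sigma_n^{2/3}\log(1/\rho_n)\to0$ and $\eta,g$ are continuous, then $\mathcal E_\lambda(f_n)\to0$, whatever the value of $\lambda\ge0$.

For example, take $\rho_n=n^{-a}$ with $0<a<1$, and $n^{-a/d}\ll\sigma_n\ll1$. By (3), the estimator is consistent for every $\lambda$ if $\sigma_n\ll(\log n)^{-3/2}$. It has the risk of probability matching for every $\lambda>\lambda_{\max}$ if $\sigma_n\gg(\log n)^{-1/2}$.

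The difficulty in part 2 is that the scores still diverge where $S_\lambda\notin[0,1]$. We show that their influence at a fixed distance is damped by a factor $\exp(-c\sigma^{-2/3})$. The tool is a localized positivity property of the Gaussian kernel (Lemma 14).

## 6 Applications

### 6.1 Fairness-Aware Logistic Regression

**Corollary 10.** Use the logistic loss and a fixed Gaussian kernel, and let $X$ have a density. Suppose that for some $c>0$ we have $\mathbb P(\eta<\epsilon,\ g\ge c)>0$ for all $\epsilon>0$. Then $\lambda_{\max}=0$. For any $\rho_n\to0$,
$$\lim_{\lambda\downarrow0}\ \lim_{n\to\infty}\mathbb P\bigl(\operatorname{sign}\hat f_{n,\rho_n}(X)\ne Y\bigr)=\mathbb E[2\eta(1-\eta)].$$

*Proof.* For each $\lambda>0$, $S_\lambda$ is negative on $\{\eta<c\lambda,\ g\ge c\}$. Hence $\lambda_{\max}=0$ and $S_*=\eta$. The proof of Theorem 5 shows that the signs converge to those of $u_\lambda$, so the inner limit is $\mathbb E[\eta(1-Q_\lambda)+(1-\eta)Q_\lambda]$. Now apply (6). ∎

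The limit is the asymptotic error of the one-nearest-neighbor rule (Cover and Hart, 1967). The hypothesis holds in the first simulation model of Song et al. (2026) once the bounding box is removed. In that model the Bayes error is about $0.11$, while $\mathbb E[2\eta(1-\eta)]$ is about $0.16$.

### 6.2 Loss Correction for Label Noise

Let $Y$ be a clean label with posterior $\eta^\circ$, flipped independently with probability $r<\frac12$. Given an assumed rate $\hat r<\frac12$, Natarajan et al. (2013) minimize the corrected loss $[(1-\hat r)L_y-\hat rL_{-y}]/(1-2\hat r)$.

**Corollary 11.** Use the logistic loss, assume (U), and suppose that $\operatorname{ess\,inf}\min(\eta^\circ,1-\eta^\circ)=0$. The corrected method is consistent for the clean labels when $0\le\hat r\le r$. As $\hat r\downarrow r$, its limiting clean error tends to $\mathbb E[2\eta^\circ(1-\eta^\circ)]$.

*Proof.* The corrected loss is $L_Y(t)+\lambda Zt$ with $Z=-Y$ and $\lambda=\hat r/(1-2\hat r)$. Here
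$$S_\lambda=\frac{r-\hat r+(1-2r)\eta^\circ}{1-2\hat r}.$$
So $D_\lambda$ is a positive multiple of $\eta^\circ-\frac12$, the threshold is at $\hat r=r$, and $S_*=\eta^\circ$. Apply Theorems 4 and 5. ∎

## 7 Conclusion

Beyond the well-posedness threshold, a regularized fairness-aware surrogate is calibrated for a projected discriminant. For a fixed analytic kernel, the projection turns a small local violation into a global loss of accuracy. A shrinking bandwidth confines the violation and restores consistency for every trade-off parameter. The problem can also be avoided by changing the objective, for instance to the exponential loss of Song et al. (2026) or the reweighting of Agarwal et al. (2018).

The risk limits are asymptotic, and we have not determined the sample size at which collapse becomes visible. The range between the two exponents in Theorem 9 remains open.

## References

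Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J. and Wallach, H. (2018). A reductions approach to fair classification. *ICML*.

Bartlett, P., Jordan, M. and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *JASA* 101.

Bendekgey, H. and Sudderth, E. (2021). Scalable and stable surrogates for flexible classifiers with fairness constraints. *NeurIPS*.

Brezis, H. (1974). Solutions with compact support of variational inequalities. *Russian Math. Surveys* 29.

Córdoba, A. and Fefferman, C. (1978). Wave packets and Fourier integral operators. *Comm. PDE* 3.

Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13.

Debnath, S. and Sen, S. (2020). Completeness of exponentials and Beurling's theorem on $\mathbb R^n$ and $\mathbb T^n$. arXiv:2007.09458.

Donini, M., Oneto, L., Ben-David, S., Shawe-Taylor, J. and Pontil, M. (2018). Empirical risk minimization under fairness constraints. *NeurIPS*.

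Fabre, C., Puel, J.-P. and Zuazua, E. (1995). Approximate controllability of the semilinear heat equation. *Proc. Roy. Soc. Edinburgh A* 125.

Hirai, H. and Sakabe, K. (2024). Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. *FOCS*.

Ingham, A. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.

Kiryo, R., Niu, G., du Plessis, M. and Sugiyama, M. (2017). Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Levin, B. (1964). *Distribution of Zeros of Entire Functions*. AMS.

Lohaus, M., Perrot, M. and von Luxburg, U. (2020). Too relaxed to be fair. *ICML*.

Mallinar, N., Simon, J., Abedsoltan, A., Pandit, P., Belkin, M. and Nakkiran, P. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*.

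Menon, A. and Williamson, R. (2018). The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*.

Nakkiran, P. and Bansal, Y. (2020). Distributional generalization: a new kind of generalization. arXiv:2009.08092.

Natarajan, N., Dhillon, I., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.

Pazy, A. (1971). Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.* 9.

Scott, C. (2012). Calibrated asymmetric surrogate losses. *Electron. J. Statist.* 6.

Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.

Song, C., Yang, Y., Chang, X., Lu, X. and Liu, Y. (2026). Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613.

van Rooyen, B., Menon, A. and Williamson, R. (2015). Learning with symmetric label noise: the importance of being unhinged. *NeurIPS*.

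Yao, W., Zhou, Z., Li, Z., Han, B. and Liu, Y. (2024). Understanding fairness surrogate functions in algorithmic fairness. *TMLR*.

Zafar, M., Valera, I., Gomez-Rodriguez, M. and Gummadi, K. (2019). Fairness constraints: a flexible approach for fair classification. *JMLR* 20.

## 8 Appendix

We drop the subscript $\lambda$ when it is fixed. Lemmas 12–14 are collected in Section 8.8.

### 8.1 Proof of Lemma 3

The set $\{K[vQ]:Q\in\mathcal Q\}$ is convex and weakly compact. Hence $K[vS]$ has a unique projection onto it, and injectivity of $K$ makes $Q_\lambda$ unique. The projection is characterized by
$$\mathbb E[v(Q'-Q)u]\le0\qquad\text{for all }Q'\in\mathcal Q,$$
which is the pointwise condition in part 1. The last claim of part 1 follows from (2).

If $S\in\mathcal Q$, then $Q_\lambda=S$. Conversely, if $u_\lambda=0$ almost surely, then $\|u_\lambda\|^2=\mathbb E[v(S-Q_\lambda)u_\lambda]=0$. Thus $S=Q_\lambda\in\mathcal Q$. This proves part 2.

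The residual of a projection onto a convex set is a nonexpansive map, so $\|u_\lambda-u_{\lambda'}\|\le|\lambda-\lambda'|\,\mathbb E|g|$. Therefore every weak limit point $Q$ of $Q_\lambda$ as $\lambda\downarrow\lambda_{\max}$ satisfies $K[v(S_*-Q)]=0$. Hence $Q=S_*$. ∎

### 8.2 Proof of Theorem 4

*Part 1.* Put
$$\tilde C(x,t)=C(x,t)+v(S-Q)t,\qquad \tilde R(f)=\mathbb E\,\tilde C(X,f),\qquad \tilde R^*=\mathbb E\inf_t\tilde C(X,t).$$
By (1), $|\tilde C-v(t_+-Qt)|\le b$, so $\tilde C\ge-b$. Since $\tilde R(f)=\mathbb E\,C(X,f)+\langle u,f\rangle$, completing the square gives
$$F_{\lambda,\rho}(f)+\frac{\|u\|^2}{2\rho}=\tilde R(f)+\frac\rho2\Bigl\|f-\frac u\rho\Bigr\|^2. \tag{7}$$

Where $u>0$ we have $Q=1$. The convex function $\tilde C(x,\cdot)$ is then bounded on $[0,\infty)$, so it is nonincreasing on $\mathbb R$. Likewise it is nondecreasing where $u<0$. Hence
$$\tilde R(\varphi+u/\rho)\le\tilde R(\varphi)\qquad\text{for all }\varphi\in\mathcal H. \tag{8}$$

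Define
$$a_\lambda(\rho)=\inf_{\varphi\in\mathcal H}\bigl\{\tilde R(\varphi)-\tilde R^*+\tfrac\rho2\|\varphi\|^2\bigr\}.$$
Taking $\varphi=0$ gives $a_\lambda\le2b$. Minimizing $\tilde C(x,\cdot)$ over the first $N$ rationals shows that bounded measurable functions approach $\tilde R^*$. Since $\tilde R$ is Lipschitz on $L^1(P_X)$, so do elements of $\mathcal H$. Thus $a_\lambda(\rho)\to0$.

By (7) and (8), $\min F_{\lambda,\rho}+\|u\|^2/2\rho\le\tilde R^*+a_\lambda(\rho)$. Subtracting this from (7) gives
$$\tilde R(f)-\tilde R^*+\frac{\|\rho f-u\|^2}{2\rho}\le F_{\lambda,\rho}(f)-\min F_{\lambda,\rho}+a_\lambda(\rho).$$
Lemma 12 now yields (4).

*Part 2.* Along an admissible sequence, (4) implies $\mathbb P(f_n\tilde D\le0,\ \tilde D\ne0)\to0$. So the set $\{\tilde D\ne0\}$ contributes exactly $\mathbb E[|D|\mathbf 1\{D\tilde D<0\}]$ to the limiting excess risk. It remains to find an admissible sequence that errs on $T=\{\tilde D=0\}$.

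On $T$ we have $u=0$ by Lemma 3, and $t=0$ minimizes $\tilde C$. Given $\delta>0$, choose a bounded $\varphi_0$ with $\tilde R(\varphi_0)\le\tilde R^*+\delta$, and redefine it as $-\delta\operatorname{sign}D$ on $T$. This raises $\tilde R$ by $O(\delta)$. Choose $\varphi\in\mathcal H$ with $\mathbb E|\varphi-\varphi_0|\le\delta^2$, and then $\rho\le\delta$ with $\rho\|\varphi\|^2\le\delta$.

By (7) and (8), $f=\varphi+u/\rho$ minimizes $F_{\lambda,\rho}$ up to $O(\delta)$. It has the wrong sign on $T\cap\{D\neq0\}$, outside a set of probability at most $\delta$. Let $\delta\to0$. ∎

### 8.3 Proof of Theorem 5

*Part 1.* By Lemma 3 and (U), $u\ne0$ almost surely. Hence $Q=\mathbf 1\{u>0\}$, and $\tilde D$ has the sign of $u$. This step is analogous to the derivation of bang-bang controls from unique continuation (Fabre et al., 1995). By (5),
$$\mathcal E^\infty(\lambda)=\mathbb E[D_+-DQ]. \tag{9}$$

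Define the random slope
$$V=c_{-1}Q(X)\mathbf 1\{Y=-1\}-c_1(1-Q(X))\mathbf 1\{Y=1\}+\lambda Z.$$
Then $|V|\le G$ and $\mathbb E[V\mid X]=v(Q-S)$. So $\hat u=-n^{-1}\sum_iV_ik(X_i,\cdot)$ satisfies $\mathbb E\|\hat u-u\|^2\le G^2/n$.

The composite loss is at least $Vt-b$ for every $t$. By Lemma 3, it is at most $Vt+b$ at $t=u(X)/\rho$. Put $z=\rho\hat f_{n,\rho}$. Comparing the empirical objective at $z/\rho$ and at $u/\rho$ gives
$$-\langle\hat u,z\rangle+\tfrac12\|z\|^2\le-\langle\hat u,u\rangle+\tfrac12\|u\|^2+2\rho b.$$
Equivalently, $\|z-\hat u\|^2\le\|u-\hat u\|^2+4\rho b$. Thus, simultaneously for all $\rho>0$,
$$\|\rho\hat f_{n,\rho}-u\|\le2\|\hat u-u\|+2\sqrt{b\rho}.$$
Convergence in $\mathcal H$ is uniform, and $u\neq0$ almost surely. So the signs converge in probability, which proves part 1.

*Part 2.* Projection does not increase the distance to the feasible point $K[v\bar S]$. Therefore $\|K[v(\bar S-Q)]\|\le\|K[v(\bar S-S)]\|\le m_\lambda$. By (9), for every $\varphi\in\mathcal H$,
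$$\mathcal E^\infty-\mathcal E^{\rm pm}=\mathbb E[(D-v\varphi)(\bar S-Q)]+\langle\varphi,K[v(\bar S-Q)]\rangle.$$
The bound follows because $|\bar S-Q|\le1$.

*Part 3.* Combine (9), Lemma 3 and the uniform convergence $D_\lambda\to D_{\lambda_{\max}}$. ∎

### 8.4 Proof of Theorem 6

Since $w>0$, the operator $K$ is injective, so $\mathcal H$ is dense in $L^1(P_X)$.

*Part 1.* We use Beurling's theorem (Koosis, 1988, Chapter VII; Debnath and Sen, 2020, Theorem 1.1). Let $\nu$ be a finite complex measure on $\mathbb R$ with
$$\int_0^\infty\frac{\log|\nu|([r,\infty))}{1+r^2}\,dr=-\infty.$$
If its Fourier transform vanishes on a set of positive Lebesgue measure, then $\nu=0$.

Every $f\in\mathcal H$ has the form $f(x)=\int e^{i\xi\cdot x}\phi(\xi)\,d\xi$ with $\int|\phi|^2/w<\infty$. By Cauchy–Schwarz and the monotonicity of $w$,
$$\int_{|\xi|\ge r}|\phi|\le C\Bigl(\int_{|\xi|\ge r}w\Bigr)^{1/2}\le C'w(r)^{(1-\theta)/2}.$$
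The restriction of $f$ to a line is the Fourier transform of a measure with the same tail bound. So on each line, $f$ either vanishes identically or has a null zero set. If $f(x_0)\ne0$, polar coordinates centered at $x_0$ show that $\{f=0\}$ is null in $\mathbb R^d$. This is (U).

*Part 2.* We use the classical product construction of Ingham (1934). Put
$$n_j=\Bigl\lceil(d+2)\log\frac{w(0)}{w(\sqrt d\,2^{j+1})}\Bigr\rceil,\qquad \Pi(\xi)=\prod_{l=1}^d\prod_{j\ge0}\Bigl(\frac{\sin(e2^{-j}\xi_l)}{e2^{-j}\xi_l}\Bigr)^{n_j}.$$
Since $I>-\infty$, we have $\sum n_j2^{-j}<\infty$. Hence $\Pi$ is the Fourier transform of a compactly supported probability measure, and all its derivatives are bounded. If $2^j\le\max_l|\xi_l|<2^{j+1}$, then $|\Pi(\xi)|\le e^{-n_j}$. Thus $|\Pi|\le Cw^{d+2}$.

Define $U$ and $\mu$ by
$$\hat U=(1-e^{-i\xi_1})\Pi^{d+1},\qquad \hat\mu=\frac{\hat U}{(2\pi)^dw}.$$
The function $U$ is real, continuous, nonzero and compactly supported. Derivatives of $\hat U$ of order at most $d$ are $O(|\Pi|)$, and those of $1/w$ are $O(w^{-d-1})$. So the derivatives of $\hat\mu$ up to order $d$ are $O(w)$, and hence square integrable. It follows that $(1+|x|)^d\mu\in L^2$, so $\mu\in L^1$. Moreover, $\mu$ is real, $\int\mu=0$, and $\int k(\cdot,y)\mu(y)\,dy=U$.

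Let $\gamma$ be the standard Gaussian density. Take
$$p=c(|\mu|+\gamma),\qquad g=-\frac{\mu}{2(|\mu|+\gamma)},\qquad \mathbb P(A=1\mid X)=\tfrac12+g,$$
where $c$ normalizes $p$. Then $\mathbb P(A=1)=\frac12$. Let $\eta$ equal $1$, $0$ and $\frac34$ on $\{U>0\}$, $\{U<0\}$ and $\{U=0\}$, respectively.

We have $K(S_\lambda-\eta)=\lambda cU/2$. By Lemma 3, $Q_\lambda=\eta$ for every $\lambda$, and $\lambda_{\max}=0$. For $\lambda<\frac12$, we have $|\lambda g|<\frac14\le|\eta-\frac12|$, so $D_\lambda\tilde D_\lambda>0$ everywhere. Theorem 4 gives consistency. Finally, $\mathcal E^{\rm pm}(0)>0$ because $\mathbb P(U=0)>0$. ∎

### 8.5 Proof of Theorem 7

Scaling the kernel does not change $Q_\lambda$. We may therefore take $\|f\|^2=\int|(1-\Delta)^{s/2}f|^2$. With $u=u_\lambda$ and $\mu=p(S_\lambda-Q_\lambda)$, Lemma 3 gives
$$(1-\Delta)^su=\mu,\qquad \mu u\le-p\min(S_\lambda,1-S_\lambda)|u|.$$
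Also, $\|u\|\to0$ and $S_\lambda\to S_*$ uniformly as $\lambda\downarrow\lambda_{\max}$. Let $O=\{p>0,\ 0<S_*<1\}$, which is open. Lemma 13 and a finite covering show that
$$u_\lambda\text{ vanishes on any given compact subset of }O\text{ once }\lambda\text{ is close to }\lambda_{\max}. \tag{10}$$

*Part 1.* By (10) and formula (13) below, $\mu\to0$ locally uniformly on $O$. Outside $O$, we have $S_*\in\{0,1\}$ almost surely. There, weak convergence of $Q_\lambda\in[0,1]$ to $S_*$ implies convergence in $L^1(P_X)$. So (5) gives
$$\mathcal E^\infty(\lambda)\le\mathbb E|D_\lambda-\tilde D_\lambda|=\mathbb E|S_\lambda-Q_\lambda|\to0.$$

*Part 2, $s=1$.* Here $d=1$, because $s>d/2$. By (10), $u=0$ on $\{\frac14\le S_*\le\frac34\}$. Let $W=\{u<0,\ S_*>\frac34\}$. Since $u$ vanishes on $\partial W$, the function $\varphi=u\mathbf 1_W$ lies in $H^1$. As $Q=0$ on $W$,
$$\|\varphi\|^2=\langle u,\varphi\rangle=\int_WpS_\lambda u\le0.$$
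Hence $W$ is empty. Symmetrically, $u\le0$ on $\{S_*<\frac14\}$. Thus $D\tilde D>0$ wherever $u\ne0$.

Since $u\in H^2$, we have $\mu=u-u''=0$ almost everywhere on $\{u=0\}$. So $\tilde D=D$ there, and the method is consistent.

*Part 2, $s\ne1$.* By symmetry, suppose that the exceptional point $x_0$ has $S_*(x_0)=1$. Put $h=p(S_\lambda-1)$. At $\lambda=\lambda_{\max}$, we have $\Delta h(x_0)=p(x_0)\Delta S_*(x_0)<0$. Fix a small closed ball $B$ around $x_0$ on which $S_\lambda>\frac34$ and $-\Delta h\ge c>0$, for all $\lambda$ near $\lambda_{\max}$.

By (10), $u$ is supported in $B$ for such $\lambda$. Suppose that the method is consistent at one of them with $\lambda>\lambda_{\max}$. Then $u\ge0$, since $\tilde D=-\frac12$ where $u<0$. Also $u\not\equiv0$.

First let $s$ be a non-integer. Outside $B$, (13) gives $\mu=J_s*u$, which is continuous and has a constant sign $\tau\in\{-1,1\}$. On the compact set $\{|D|\le\frac18\}$, we therefore have $\tau\mu/p\ge c'$ for some $c'\in(0,\frac18)$. The open set $\{0<\tau D<c'\}$ is nonempty, because $D$ takes both signs. On that set,
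$$\tau\tilde D=\tau D-\tau\mu/p<0,$$
which contradicts consistency.

Now let $s\ge2$ be an integer. Since $\mu$ is bounded, $u\in H^{2s}\subset H^4$. For $j=0,1,2$, the function $\Delta^ju$ vanishes almost everywhere on $\{u=0\}$, while $\mu=h$ on $\{u>0\}$. Therefore
$$M_j:=\int\mu\,(-\Delta)^ju=\int h\,(-\Delta)^ju=\int u\,(-\Delta)^jh.$$
By Parseval's identity, $M_j$ is a fixed multiple of $\sum_\xi|\xi|^{2j}(1+|\xi|^2)^s|\hat u(\xi)|^2$. So $M_1^2\le M_0M_2$. On the other hand,
$$M_0\le(\max h)\int u,\qquad M_1\ge c\int u,\qquad M_2\le C\int u.$$
Hence $c^2\le C\max h$. This fails for $\lambda$ near $\lambda_{\max}$, because $\max h\to0$. ∎

### 8.6 Proof of Proposition 8

Assume that the second alternative fails. Pass to a subsequence along which $(\lambda_n,\rho_n)\to(\lambda,\rho)$.

Suppose $\rho>0$. The $f_n$ are bounded in $\mathcal H$, and the objectives converge uniformly on bounded sets. By strong convexity, $f_n$ converges to the minimizer $f$ of $F_{\lambda,\rho}$. Then $hf\ge0$, so $f=0$ almost surely, and the penalty forces $f=0$ in $\mathcal H$. The first-order condition gives $KD_\lambda=0$, so $D_\lambda=0$. The conditional risk is then minimized at $0$. Hence $\lambda\le\lambda_{\max}$, and every rule is Bayes-optimal at $\lambda$.

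Suppose $\rho=0$. By (4), the bound $a_{\lambda_n}\le2b$ and Lemma 3, we have $\rho_nf_n\to u_\lambda$. Thus $hu_\lambda\ge0$, which forces $\lambda\le\lambda_{\max}$ and $u_\lambda=0$. Comparing $f_n$ with $f_n+\varphi$ now gives
$$\liminf_n\mathbb E\bigl[C_{\lambda_n}(X,f_n+\varphi)-C_{\lambda_n}(X,f_n)\bigr]\ge0$$
for all $\varphi\in\mathcal H$. By density and the Lipschitz property, this extends to all $\varphi\in L^1(P_X)$.

If $\mathbb P(h=1,\ D_\lambda<0)>0$, then for some $\delta>0$ the set
$$B=\{h=1,\ C_\lambda(X,-\delta)<C_\lambda(X,0)\}$$
has positive probability. Take $\varphi=-\delta\mathbf 1_B$. On $B\cap\{f_n>0\}$, convexity bounds the integrand by $C_{\lambda_n}(X,-\delta)-C_{\lambda_n}(X,0)$. Also $\mathbb P(B\cap\{f_n\le0\})\to0$. So the lower limit is negative, a contradiction. The case $h=-1$, $D_\lambda>0$ is symmetric. Hence $hD_\lambda\ge0$ almost surely. ∎

### 8.7 Proof of Theorem 9

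Let $f_n^\circ$ be the exact population minimizer at step $n$. Put
$$q_n=\frac1{1+e^{-f_n^\circ}},\qquad \mu_n=p(S-q_n),\qquad \bar\mu=p(S-\bar S).$$
The functions $\mu_n$ are bounded in $L^1$ and in $L^2$. The first-order condition reads
$$U_n:=\rho_nf_n^\circ=K(S-q_n)=\int k_{\sigma_n}(\cdot,y)\mu_n(y)\,dy.$$
Up to a constant, the objective therefore equals
$$\mathbb E[\log(1+e^f)-q_nf]+\tfrac{\rho_n}2\|f-f_n^\circ\|^2.$$
The function $f_n^\circ$ minimizes the first integrand pointwise. Lemma 12 and admissibility give
$$\mathbb E\bigl[|q_n-\tfrac12|\,\mathbf 1\{f_n\cdot(q_n-\tfrac12)\le0\}\bigr]\to0. \tag{11}$$

*Weak convergence.* Put $\bar U_n=K(S-\bar S)$. Then
$$\langle U_n-\bar U_n,U_n\rangle=\rho_n\mathbb E[(\bar S-q_n)f_n^\circ]\le\rho_n\sup_t\frac{|t|}{1+e^{|t|}}\le\rho_n.$$
Hence $\|U_n\|^2\le\|\bar U_n\|^2+2\rho_n$.

Let $\gamma_n$ be the $N(0,\sigma_n^2I/2)$ density, and put $N_n=(2\pi\sigma_n^2)^{d/2}$. Since $k_{\sigma_n}(x,y)=N_n(\gamma_n*\gamma_n)(x-y)$, the last inequality implies
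$$\|\gamma_n*\mu_n\|_2^2\le\|\bar\mu\|_2^2+2\rho_n/N_n=\|\bar\mu\|_2^2+o(1).$$
If $q_n\rightharpoonup q$ along a subsequence, then $\gamma_n*\mu_n$ converges weakly in $L^2$ to $p(S-q)$. So $\|p(S-q)\|_2\le\|p(S-\bar S)\|_2$. As $\bar S$ is the unique nearest point of $[0,1]$ to $S$, this forces $q=\bar S$. Weak convergence together with the norm bound gives $\gamma_n*\mu_n\to\bar\mu$ in $L^2$. We conclude that
$$q_n\rightharpoonup\bar S,\qquad U_n/N_n\to\bar\mu\ \text{ in }L^2(\mathbb R^d). \tag{12}$$

*Part 1.* Here $\bar\mu\ne0$. By (12), for large $n$ there are points $x_n$ in a fixed ball with $|U_n(x_n)|\ge c\sigma_n^d$. For a unit vector $\vartheta$, the function $\Phi(z)=U_n(x_n+z\vartheta)/U_n(x_n)$ is entire, with
$$\Phi(0)=1,\qquad |\Phi(z)|\le C\sigma_n^{-d}e^{|z|^2/2\sigma_n^2}.$$

We use the minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). If $\Phi$ is entire, $\Phi(0)=1$ and $0<\delta<1$, then
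$$\log|\Phi(z)|\ge-H(\delta)\log\max_{|\zeta|=2eR}|\Phi(\zeta)|$$
for $|z|\le R$, outside discs whose radii sum to at most $4\delta R$. The constant $H(\delta)$ depends only on $\delta$.

Integrating over $\vartheta$ in polar coordinates, we obtain $|U_n|\ge\exp(-C_{R,\delta}\sigma_n^{-2})$ on the ball of radius $R$ around $x_n$, outside a set of Lebesgue measure $O(\delta R^d)$. Take $R$ large and then $\delta$ small. Since $\sigma_n^2\log(1/\rho_n)\to\infty$, it follows that $|f_n^\circ|=|U_n|/\rho_n\to\infty$ in $P_X$-probability.

Thus $|q_n-\frac12|\to\frac12$ in probability. By (11), $\mathbf 1\{f_n>0\}-q_n\to0$ in probability. So (12) gives $\mathbf 1\{f_n>0\}\rightharpoonup\bar S$, which proves part 1.

*Part 2.* The function $\bar S-\frac12$ has the sign of $D$. By (11), it suffices to show that $q_n\to\bar S$ in probability. Where $\bar S\in\{0,1\}$, this follows from weak convergence. It remains to treat the open set $\{0<S<1\}$.

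Let $B\subset B'$ be concentric closed balls of different radii in that set. The function $\varphi=\log(S/(1-S))$ is bounded on $B'$. Put
$$M_n=\sigma_n^{-2/3},\qquad \chi_n(x)=(M_n/\pi)^{d/2}\int_Be^{-M_n|x-x_0|^2}dx_0.$$
Then $0\le\chi_n\le1$ and $\chi_n\to\mathbf 1_B$ almost everywhere. Outside $B'$, we have $\chi_n\le CM_n^{d/2}e^{-cM_n}$.

The logistic function is increasing and $\frac14$-Lipschitz. So $4(q_n-S)^2\le(q_n-S)(f_n^\circ-\varphi)$ on $B'$. Multiplying by $\chi_np$ and integrating gives
$$4\int_{B'}\chi_np\,(q_n-S)^2\le-\frac1{\rho_n}\int_{\mathbb R^d}\chi_n\mu_nU_n+\frac1{\rho_n}\int_{\mathbb R^d\setminus B'}\chi_n\mu_nU_n+\int_{B'}\chi_n\mu_n\varphi.$$
We bound the three terms in turn.

- Since $1/(\sigma_n\sqrt{M_n})=M_n$, Lemma 14 bounds the first by $CM_n^{d/2}e^{-M_n/2}/\rho_n$.
- Since $|U_n|\le\|\mu_n\|_1$, the second is at most $CM_n^{d/2}e^{-cM_n}/\rho_n$.
- The third tends to $0$, because $q_n\rightharpoonup S$ on $B'$ and $\chi_n\varphi\mathbf 1_{B'}$ converges in $L^1(P_X)$.

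By hypothesis $\log(1/\rho_n)=o(M_n)$, so the first two bounds also tend to $0$. Hence $q_n\to S$ in probability on $B$. Countably many such balls cover $\{0<S<1\}$. ∎

### 8.8 Useful Lemmas

#### 8.8.1 Calibration Under a Linear Tilt

The following is the argument of Bartlett et al. (2006) and Song et al. (2026), applied to a tilted conditional risk.

**Lemma 12.** Let $m$ be bounded, and suppose that $C^m(x,t)=C(x,t)+m(x)t$ is bounded below by a constant. Put $D^m=D-m$. Then, for every bounded $f$,
$$\psi\bigl(\mathbb E[|D^m|\mathbf 1\{fD^m\le0\}]\bigr)\le\mathbb E\bigl[C^m(X,f)-\inf_tC^m(X,t)\bigr].$$

*Proof.* The derivative of $C^m$ at $0$ is $-D^m$. If $fD^m\le0$, convexity gives $C^m(x,f)\ge C^m(x,0)$. For $t\ge0$,
$$C^m(x,t\operatorname{sign}D^m)\le C^m(x,0)-|D^m|t+\omega(t).$$
So the integrand on the right is at least $\psi(|D^m|\mathbf 1\{fD^m\le0\})$. Apply Jensen's inequality. ∎

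#### 8.8.2 Vanishing of Small Solutions

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $H^s$ on $\mathbb R^d$ or $\mathbb T^d$. If the supports of $f,\varphi\in H^s$ are at positive distance, then
$$\langle f,\varphi\rangle=\iint J_s(x-y)f(x)\varphi(y)\,dx\,dy,\qquad J_s(z)=\frac1{\Gamma(-s)}\int_0^\infty\tau^{-s-1}e^{-\tau}P_\tau(z)\,d\tau, \tag{13}$$
where $P_\tau$ is the heat kernel. For negative exponents this is the gamma integral, and it extends to $s$ by analytic continuation. For non-integer $s$, the kernel $J_s$ is continuous and of one strict sign away from $0$. For integer $s$, it vanishes. In all cases $|J_s(z)|\le C|z|^{-d-2s}$.

Results of the next type go back to Brezis (1974) for second-order problems. We use a De Giorgi iteration that covers every order.

**Lemma 13.** Let $s>d/2$, $\kappa>0$ and $0<r\le1$. There is $\epsilon>0$ with the following property. Suppose that $(1-\Delta)^su=\mu\in L^1$, that $\|u\|\le\epsilon$, and that $\mu u\le-\kappa|u|$ almost everywhere on a ball $B_{2r}$. Then $u=0$ on the concentric ball $B_r$.

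*Proof.* Let $r_j=r(1+2^{-j})$. Choose smooth cutoffs $0\le\zeta_j\le1$, supported in $B_{r_j}$ and equal to $1$ on $B_{r_{j+1}}$, whose derivatives of order $i$ are $O(2^{ij})$. Put
$$u_j=\zeta_ju,\qquad E_j=\|u_j\|^2+\|u_{j+1}\|_1.$$
Below, $N$ denotes constants depending only on $d,s,r$.

Fix $j\ge3$, and write $\zeta=\zeta_j$ and $z=u_{j-2}$. Then $\|z\|_1\le E_{j-3}$. Since $z=\zeta_{j-2}u_{j-3}$, also $\|z\|\le N^jE_{j-3}^{1/2}$. Testing the equation against $\zeta^2u=\zeta^2z$ gives
$$\langle z,\zeta^2z\rangle+\langle u-z,\zeta^2u\rangle\le-\kappa\int\zeta^2|u|. \tag{14}$$

*The first term.* Let $T=(1-\Delta)^{s/2}$ and $t=(s-1)_+$. The symbol of $T$ satisfies
$$|T(\xi)-T(\xi')|\le C(1+|\xi-\xi'|)^{s+1}(1+|\xi'|)^t.$$
By Young's inequality, the commutator $[T,\zeta]$ maps $H^t$ to $L^2$ with norm at most $N^j$. Multiplication by $\zeta$ has norm at most $N^j$ on $H^s$ and on $H^t$. Hence
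$$\bigl|\langle z,\zeta^2z\rangle-\|u_j\|^2\bigr|=\bigl|(Tz,[T,\zeta]\zeta z)_{L^2}-([T,\zeta]z,T\zeta z)_{L^2}\bigr|\le N^j\|z\|\,\|z\|_{H^t}.$$

Splitting frequencies at $R\ge1$ gives $\|z\|_{H^t}^2\le CR^{2t+d}\|z\|_1^2+R^{2t-2s}\|z\|^2$. Since $\|z\|_1\le C\|z\|$, optimizing over $R$ yields
$$\|z\|_{H^t}\le C\|z\|^\theta\|z\|_1^{1-\theta},\qquad \theta=\frac{2t+d}{2s+d}<1.$$
The error in the first term is thus at most $N^jE_{j-3}^{1+\beta}$, where $\beta=(1-\theta)/2$.

*The second term.* Write
$$u-z=(1-\zeta_1)u+\sum_{i=1}^{j-3}(\zeta_i-\zeta_{i+1})u.$$
The first piece is supported at distance at least $r/8$ from the support of $\zeta$, and it is bounded by $C\|u\|$. The $i$th piece in the sum is supported at distance at least $r2^{-i-3}$, and it has $L^1$ norm at most $E_{i-1}$. Using (13) in (14), we obtain
$$\|u_j\|^2+\kappa\int\zeta^2|u|\le N^jE_{j-3}^{1+\beta}+\Bigl(N\epsilon+\sum_{i=1}^{j-3}N^iE_{i-1}\Bigr)\int\zeta^2|u|.$$

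*Iteration.* Choose $M\ge2N$ with $M^\beta\ge N$. Then choose $\delta>0$ with $\delta M\le\kappa/4$ and $\delta^\beta M^{3(1+\beta)}\le\min(1,\kappa/2)$. For small $\epsilon$, we have $N\epsilon\le\kappa/4$ and $E_i\le\delta M^{-i}$ for $i\le2$.

Suppose that $E_i\le\delta M^{-i}$ for all $i<j$. The bracket above is then at most $\kappa/2$. Since $\|u_{j+1}\|_1\le\int\zeta^2|u|$,
$$\min(1,\kappa/2)\,E_j\le N^j(\delta M^{3-j})^{1+\beta}\le\min(1,\kappa/2)\,\delta M^{-j}.$$
By induction $E_j\to0$. As $\int_{B_r}|u|\le E_j$ for every $j$, the lemma follows. ∎

#### 8.8.3 Localized Positivity of the Gaussian Kernel

The proof uses Gaussian wave packets, in the spirit of Córdoba and Fefferman (1978).

**Lemma 14.** Let $\mu\in L^1(\mathbb R^d)$ be real, and let $0<M\sigma^2\le\frac12$. For every $x_0$,
$$\iint e^{-M|x-x_0|^2}k_\sigma(x,y)\mu(x)\mu(y)\,dx\,dy\ge-4^d\exp\Bigl(-\frac1{2\sigma\sqrt M}\Bigr)\|\mu\|_1^2.$$

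*Proof.* Take $x_0=0$, and put $\phi_m(x)=e^{-M|x-m|^2}$. For all $x,y$,
$$e^{-M|x|^2}=(4M/\pi)^{d/2}\int\phi_m(x)\phi_m(y)\,e^{-2M|m|^2-2Mm\cdot(x-y)}\,dm,$$
because the total exponent in the integrand is $-M|x|^2-M|y-2m|^2$. With $\zeta$ a standard normal vector, completing the square gives
$$k_\sigma(x,y)e^{-2Mm\cdot(x-y)}=e^{2M^2\sigma^2|m|^2}\,\mathbb E\,e^{i\zeta\cdot(x-y)/\sigma+2iM\sigma\zeta\cdot m}.$$
The double integral in the lemma is real, so it equals
$$(4M/\pi)^{d/2}\int e^{-2M(1-M\sigma^2)|m|^2}\,\mathbb E\Bigl[\cos(2M\sigma\zeta\cdot m)\,\Bigl|\int\phi_m(x)\mu(x)e^{i\zeta\cdot x/\sigma}dx\Bigr|^2\Bigr]dm.$$

The squared modulus is at most $\|\mu\|_1^2$. The weight in $m$ is at most $2^d$ times the density of $\zeta'/\sqrt{2M}$, where $\zeta'$ is an independent standard normal vector. With $m=\zeta'/\sqrt{2M}$, the cosine is negative only if $|\zeta\cdot\zeta'|>1/(\sigma\sqrt M)$. Since
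$$\mathbb E\,e^{|\zeta\cdot\zeta'|/2}\le\mathbb E\,e^{(|\zeta|^2+|\zeta'|^2)/4}=2^d,$$
this event has probability at most $2^d\exp(-1/(2\sigma\sqrt M))$. The bound follows. ∎
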